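# The Cost of Collusion in Linear Private Matrix Multiplication From Reed–Solomon Coded Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Li and Li gave strategies for Private and Secure Matrix Multiplication (PSMM) and Fully Private Matrix Multiplication (FPMM) from $(N,K)$ Reed–Solomon coded libraries. We study how far their recovery thresholds can be lowered by linear strategies. In such a strategy the matrices are split into $L\times K$ and $K\times M$ blocks, each server returns one product of linearly coded blocks, and decoding is linear. We assume that the decoder is independent of the index and the queries, or that the libraries are large.

For PSMM with secrecy against $S$ servers and privacy against $T$ servers, tolerating one straggler requires $LKM+LK+K+M+S+T-3$ responses. Their strategy is therefore optimal for $S=1$ or $M=1$. Our other optimality results concern thresholds that remain valid as $N$ grows. If $M\ge2$, $K\ge MS$, and either $L=1$ or $T\ge MS$, their collusion term $MS$ can be replaced by $M\lceil S/2\rceil+2\lfloor S/2\rfloor$, and this is exactly optimal. For $L=1$ and all $K,M,S,T$, we determine the optimal excess over $KM$ within a constant factor. It contains a term $\sqrt{KMS}$ caused by the coded storage. For FPMM we determine the optimal excess over $LKM$ within a constant factor for all parameters.

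**Index Terms.** Distributed matrix multiplication, coded storage, colluding servers, recovery threshold, converse bounds.

## I. Introduction

A master that outsources a matrix product has to cope with servers that are slow and servers that are curious. Coding handles both at the price of extra responses. This price is measured by the recovery threshold, the number of responses that always suffices for decoding.

Zhu, Li and Li [1] considered two such problems in which a library of matrices is stored with an $(N,K)$ Reed–Solomon (RS) code. In PSMM, the master multiplies its own matrix $\mathbf A$ by a library matrix $\mathbf B^{(\theta)}$. It hides $\mathbf A$ from any $S$ servers and $\theta$ from any $T$ servers. In FPMM, both factors come from coded libraries, and their indices are hidden from any $T_{\mathbf A}$ and $T_{\mathbf B}$ servers. For partitioning parameters $L,M$, the PSMM threshold of [1] can be written as

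$$LKM+LK+K+T-2+\min\{MS,\ S+K(M-1)+(L-1)(T-1),\ S+LK(M-1)\}.\tag{1}$$

No lower bound accompanies it.

The main contribution of this paper is a set of lower bounds for linear strategies on the same storage, together with matching constructions. The class is defined in Section II. It allows arbitrary coefficients and query distributions, and requires either a fixed decoder or a large library. Let $P^*$ be the least threshold that the class achieves for arbitrarily many servers.

- Every linear PSMM strategy that tolerates a straggler has threshold at least $LKM+LK+K+M+S+T-3$. This equals (1) if $S=1$ or $M=1$ (Theorem 2).
- If $M\ge2$, $K\ge MS$, and either $L=1$ or $T\ge MS$, then $P^*$ equals
$$P_1=LKM+LK+K+T-2+M\lceil S/2\rceil+2\lfloor S/2\rfloor\tag{2}$$
(Theorem 3). Thus the term $MS$ in (1) can be roughly halved, and no more.
- Let
$$\Psi=LK+M+S+T+(LKMST)^{1/3}+\sqrt{KMS}.\tag{3}$$
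If $L=1$ or $MS\le L^2T$, then $P^*=LKM+\Theta(\Psi)$ (Theorem 4). The case $L=1$ includes every product of a single data vector with a stored model.
- For FPMM and all parameters, $P^*=LKM+\Theta\big(K(L+M)+T_{\mathbf A}+T_{\mathbf B}+(LKMT_{\mathbf A}T_{\mathbf B})^{1/3}\big)$ (Theorem 5).

For PSMM with $L\ge2$ and $MS>L^2T$, we do not determine the order of $P^*-LKM$ in general.

### A. Related Work

*Private matrix multiplication.* For replicated libraries, Yu and Avestimehr [2] obtained subcubic thresholds from fast matrix multiplication, and Zhu and Li [3] treated collusion. Coded libraries were studied by Li and Hollanti [4] and in [1]. The strategies of [4] and of Jia and Jafar [5] use several products per server and lie outside our class.

*Secure matrix multiplication.* When the master holds both matrices, good strategies come from degree tables [6]–[8], which have been extended to grid partitions [9], [10]. Our constructions adapt the periodic gaps of DOG [7] and the two-sided mask placement found in SHIFT [8].

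For an $n\times M$ outer partition with $T$ colluders, Byrne, D'Oliveira and Tait [8] proved the lower bound $nM+(nMT^2)^{1/3}$ for integer degree tables. The cube root in (3) is the counterpart of their term. For general linear schemes, Makkonen and Hollanti [11] proved $nM+\max\{n,M\}+2T-1$ assuming MDS masks, and D'Oliveira et al. [12] proved $nM+n+M$ without that assumption. The latter bound is the base case in our proof of Theorem 2. These lower bounds do not involve coded storage.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $[m:n]=\{m,\dots,n\}$. Vectors are multiplied coordinatewise. For subspaces $\mathcal X,\mathcal Y$, the span of all their products is $\mathcal{XY}$. Implied constants are absolute. Throughout,
$$n=LK,\qquad r=\lceil S/2\rceil,\qquad r'=\lfloor S/2\rfloor.$$

## II. Problem Formulations

Let $\alpha_1,\dots,\alpha_N$ be distinct nonzero elements of a finite field $\mathbb F$. The parameter $K$ and all collusion parameters lie in $[N]$.

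### A. Private and Secure Matrix Multiplication

The matrix $\mathbf A$ is split into blocks $\mathbf A_{\ell,k}$, and each library matrix $\mathbf B^{(v)}$, $v\in[V]$, into blocks $\mathbf B^{(v)}_{k,m}$, where $\ell\in[L]$, $k\in[K]$ and $m\in[M]$. As in [1], server $i$ stores the blocks
$$e^{(v)}_m(\alpha_i)=\sum_k\mathbf B^{(v)}_{k,m}\alpha_i^{K-k}.$$

In a *linear strategy*, server $i$ receives scalars $q^{(v)}_m(i)$ and a share
$$\widetilde{\mathbf A}_i=\sum_{\ell,k}a_{\ell,k}(i)\mathbf A_{\ell,k}+\sum_jz_j(i)\mathbf Z_j.$$
The vectors $a_{\ell,k},z_j\in\mathbb F^N$ are fixed, and the $\mathbf Z_j$ are any number of independent uniform masks. The query vectors $q^{(v)}_m\in\mathbb F^N$ have an arbitrary joint distribution depending on $\theta$, and are independent of the matrices and masks. The server returns
$$\widetilde{\mathbf A}_i\sum_{v,m}q^{(v)}_m(i)\,e^{(v)}_m(\alpha_i).$$

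With $\mathbf A$ and $\theta$ uniform, we require the following.

- **Secrecy:** Any $S$ shares are independent of $\mathbf A$.
- **Privacy:** The queries of any $T$ servers are independent of $\theta$.
- **Correctness with threshold $P$:** For any $P$ servers, each block of $\mathbf A\mathbf B^{(\theta)}$ is a linear combination of their responses, with scalar coefficients that do not depend on the matrices or masks.

As part of the definition, we also assume one of two conditions.

- **(F) Fixed decoder:** $V\ge2$, and the decoding coefficients depend neither on $\theta$ nor on the queries.
- **(L) Large library:** $V>2T\binom NT$. The decoding coefficients may then depend on both.

The strategies of [1] and our constructions satisfy (F).

We let $P^*$ be the least $P$ such that, for every $N\ge P$, a linear strategy with threshold $P$ exists for some field and some evaluation points. Our lower bounds hold for every field and all evaluation points, once $N>P$ or $N\ge4P$ as specified.

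### B. Fully Private Matrix Multiplication

A second library $\mathbf A^{(1)},\dots,\mathbf A^{(R)}$ is stored as the blocks $\sum_k\mathbf A^{(u)}_{\ell,k}\alpha_i^{k-1}$. Server $i$ now forms $\widetilde{\mathbf A}_i$ by combining these blocks with query scalars $\tilde q^{(u)}_\ell(i)$. The two queries are generated independently, and hide the two indices from any $T_{\mathbf A}$ and $T_{\mathbf B}$ servers respectively. We assume (F) for both libraries or (L) for both libraries. Correctness and $P^*$ are defined as before.

## III. Computation Strategies for PSMM

### A. General Construction

Choose integers $b_\ell,d_m$ and finite sets of integers $\mathcal G,\mathcal H$ with $|\mathcal G|\ge S$ and $|\mathcal H|\ge T$. The master sends server $i$ the values at $\alpha_i$ of
$$\sum_{\ell,k}\mathbf A_{\ell,k}x^{b_\ell+k-1}+\sum_{j\in\mathcal G}\mathbf Z_jx^j\qquad\text{and}\qquad \mathbf 1[v=\theta]\,x^{d_m}+\sum_{j\in\mathcal H}\zeta^{(v)}_{m,j}x^j,$$
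where all masks are independent and uniform. Put $\mathcal U=\{b_\ell+k-1\}_{\ell,k}$ and $\mathcal D=\{d_m\}_m$.

**Lemma 1.** Suppose that the $LKM$ numbers $b_\ell+k-1+d_m$ are distinct, and that none lies in $\mathcal G+\mathcal D$ or $(\mathcal U\cup\mathcal G)+\mathcal H$. Put
$$P=\big|(\mathcal U\cup\mathcal G)+(\mathcal D\cup\mathcal H)+[0:K-1]\big|.$$
For every $N\ge P$ and every sufficiently large field, there are evaluation points for which this is a linear strategy with threshold $P$.

*Proof.* A generalized Vandermonde determinant with distinct exponents is a nonzero Laurent polynomial in the points. Over a large field we can therefore make all the finitely many determinants needed here nonzero. Then any $S$ shares are uniform, the queries of any $T$ servers are uniform, and any $P$ responses determine the response polynomial.

A term containing $\mathbf B^{(v)}_{k,m'}$ has exponent $b_\ell+d_m+K-1$ exactly when its share exponent and query exponent sum to $b_\ell+k-1+d_m$. By hypothesis, the coefficient at that exponent is $\sum_k\mathbf A_{\ell,k}\mathbf B^{(\theta)}_{k,m}$. ∎

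**Example 1.** Let $L=1$, $K=8$, $M=4$ and $S=T=2$. Take
$$\mathcal U=[0:7],\quad\mathcal G=\{-1,8\},\quad\mathcal D=\{0,9,18,27\},\quad\mathcal H=\{36,37\}.$$
The two mask exponents agree modulo $9$, so one gap per period accommodates both. The desired blocks appear at exponents $7,16,25,34$, and all exponents lie in $[-1:52]$. The threshold is $54$, against $56$ in (1). Theorem 3 shows that $P^*=54$.

### B. Achievable Recovery Thresholds

**Theorem 1.** For PSMM, the following hold.

1. $P^*\le P_1$.
2. $P^*\le LKM+23\Psi$.
3. If $L$ is even and $T=1$, then $P^*\le LKM+LK+K-1+2(M+1)\lceil S/(M+1)\rceil$.

*Proof.* In each case we choose a period $g$, set $\mathcal D=g[0:M-1]$ and apply Lemma 1.

1) Take $g=n+r$ and
$$\mathcal U=[0:n-1],\quad \mathcal G=[-r':-1]\cup[n:g-1],\quad \mathcal H=(M-1)g+n+r'+[0:T-1].$$
Modulo $g$, the set $\mathcal U+\mathcal D$ lies in $[0:n-1]$ and $\mathcal G+\mathcal D$ lies in $[n:g-1]$. Every sum involving $\mathcal H$ exceeds $\max(\mathcal U+\mathcal D)$. All exponents lie in $[-r':Mg+n+r'+T+K-3]$, which has $P_1$ elements.

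2) For positive integers $w,s,p,z$, put $g=n+w$ and suppose that $ws\ge S$, $pz\ge T$ and $z\le g$. Take $\mathcal U=[0:n-1]$ and
$$\mathcal G=n+[0:w-1]+g[0:s-1],\qquad\mathcal H=Mg+[0:z-1]+g[0:p-1].$$
The hypothesis of Lemma 1 holds for the same reasons. The exponents lie in the union of $[0:(M+p)g+z+K-3]$ and $s-1$ intervals of length $w+z+K-2$. Hence
$$P\le(M+p)g+z+K-2+(s-1)(w+z+K-2),\tag{4}$$
and $P-LKM\le Mw+pg+sw+sK+sz$.

Choose $w=\lceil\Psi/M\rceil$, $s=\lceil S/w\rceil$, $p=\lceil\Psi/g\rceil$ and $z=\lceil T/p\rceil$. Since $pg\ge T$, we have $z\le g$. Also $g\le n+2\Psi/M\le3\Psi$, and
$$Mw\le2\Psi,\quad pg\le4\Psi,\quad sw\le3\Psi,\quad sK\le K+KMS/\Psi\le2\Psi.$$
If $s=1$ or $z=1$, then $sz\le\Psi$. Otherwise
$$sz\le\frac{4STMg}{\Psi^2}\le\frac{4nMST}{\Psi^2}+\frac{8ST}{\Psi}\le12\Psi.$$
These bounds sum to $23\Psi$.

3) Take $w=\lceil S/(M+1)\rceil$, $g=n/2+w$, $\mathcal H=\{Mg\}$ and
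$$\mathcal U=[0:n/2-1]+\{0,(M+1)g\},\qquad\mathcal G=n/2+[0:w-1]+g[0:M].$$
The sums in $\mathcal U+(\mathcal D\cup\mathcal H)$ are distinct and have residues below $n/2$. The sums involving $\mathcal G$ have residues at least $n/2$. All exponents lie in $[0:2(M+1)g+K-2]$. ∎

## IV. Lower Bounds for PSMM

### A. From Strategies to Products of Codes

Write $x=(\alpha_i)_i$, and let $\mathcal R_j$ be the span of $1,x,\dots,x^{j-1}$.

**Definition 1.** A *$P$-system* on a set $\Omega$ of at least $P$ coordinates consists of spaces
$$\mathcal A=\mathcal A_0+\operatorname{span}\{a_{\ell,k}\},\qquad\mathcal Q=\mathcal Q_0+\operatorname{span}\{q_m\}$$
in $\mathbb F^\Omega$ that satisfy the following conditions, where $\mathcal I=\mathcal A_0\mathcal Q+\mathcal A\mathcal Q_0$.

- **(C1)** $\mathcal A$ and $\mathcal A_0$ have the same restriction to any set of at most $S$ coordinates. The same holds for $\mathcal Q$ and $\mathcal Q_0$ with $T$ in place of $S$.
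- **(C2)** There are linear functionals $\Lambda_{\ell,m}$ on $\mathcal{AQR}_K$, computable from any $P$ coordinates, that vanish on $\mathcal{IR}_K$ and satisfy
$$\Lambda_{\ell,m}(a_{\ell',k}\,q_{m'}\,x^{K-k'})=\mathbf 1[(\ell,k,m)=(\ell',k',m')].$$

**Lemma 2.** A linear PSMM strategy with threshold $P$ yields a $P$-system on $[N]$.

*Proof.* Let $\mathcal A_0$ be the span of the $z_j$. Secrecy gives (C1) for $\mathcal A$, since otherwise a combination of $S$ shares would cancel the masks but not the data.

Under (F), let $\mathcal Q_0$ be spanned by all $q^{(v)}_m$ with $v\ne\theta$, over all $\theta$ and all realizations of the queries. Take $q_m=q^{(1)}_m$ from one realization with $\theta=1$. Its restriction to any $T$ servers also occurs with $\theta=2$, which gives (C1).

Under (L), fix $T$ servers. Call $v$ *essential* if, on these servers, some $q^{(v)}_m$ is outside the span of the query vectors of the other matrices. Such vectors, one for each essential $v$, are independent. Hence at most $T$ indices are essential. By privacy, $\theta$ is essential with probability at most $T/V$. With probability above $1/2$, it is essential for no set of $T$ servers. Fix such an outcome, put $q_m=q^{(\theta)}_m$, and let $\mathcal Q_0$ be spanned by the other query vectors. This gives (C1).

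In both cases, (C2) follows by comparing the coefficients of all block products in the decoding identities. ∎

Both conditions survive field extension and restriction to any $P$ or more coordinates. From now on we work over the algebraic closure $\overline{\mathbb F}$. Put $h(j)=\dim\mathcal{AQR}_j$.

**Lemma 3.** Every $P$-system has the following properties.

(a) The $a_{\ell,k}q_m$ are independent modulo $\mathcal I$, and the $q_mx^{k-1}$ are independent modulo $\mathcal Q_0\mathcal R_K$. Moreover, $\dim\mathcal A_0\ge S$ and $\dim\mathcal Q_0\ge T$.

(b) The increments $h(j+1)-h(j)$ are nonincreasing. If $|\Omega|>P$, then $h(1)<\dots<h(K)\le P$.

*Proof.* (a) The functionals $f\mapsto\Lambda_{\ell,m}(x^{K-k}f)$ vanish on $\mathcal I$ and are dual to the $a_{\ell,k}q_m$. The functionals $f\mapsto\Lambda_{1,m}(a_{1,k}f)$ prove the second claim in the same way. If $\dim\mathcal A_0<S$, an information set of $\mathcal A_0+\operatorname{span}\{a_{1,1}\}$ violates (C1). The argument for $\mathcal Q_0$ is identical.

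(b) Multiplication by $x$ maps $\mathcal{AQR}_{j+1}/\mathcal{AQR}_j$ onto the next such quotient, so the increments do not increase.

Express $\Lambda_{1,1}$ in the coordinates of an information set of $\mathcal{AQR}_K$, and drop a coordinate with nonzero coefficient. The remaining $h(K)-1$ coordinates do not determine $\Lambda_{1,1}$. Thus $h(K)-1<P$.

Suppose that $h(j)=h(j+1)$ for some $j<K$. Then $\mathcal{AQR}_K$ is invariant under multiplication by $x$. Since the $\alpha_i$ are distinct, it is spanned by unit vectors. But $\Lambda_{1,1}$ vanishes on each unit vector, because it is computable from $P$ other coordinates. This contradicts $\Lambda_{1,1}\neq0$. ∎

**Theorem 2.** Every $P$-system on more than $P$ coordinates, and hence every linear PSMM strategy with $N>P$, satisfies
$$P\ge LKM+LK+K+M+S+T-3.$$
The strategy of [1] attains this bound if $S=1$ or $M=1$.

*Proof.* Lemma 3 gives $P\ge LKM+\dim\mathcal I+K-1$. It remains to prove
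$$\dim\mathcal I\ge n+M+S+T-2.\tag{5}$$
We use induction on $S+T$, requiring only decodability from all coordinates.

Suppose $T\ge2$. Choose a coordinate $i$ at which $\mathcal{AQ}$ is nonzero. By (C1), so is $\mathcal I$. Subtract an element of $\mathcal Q_0$ from each $q_m$ to make it vanish at $i$, and replace $\mathcal Q_0$ by its subspace vanishing at $i$. This gives a system with parameter $T-1$. Its interference space lies in $\mathcal I$ and vanishes at $i$, so it has smaller dimension. The same step applies if $S\ge2$.

For $S=T=1$, (5) is the bound of [12], and we include a proof. Delete the coordinates where $\mathcal{AQ}$ vanishes, and choose $a_0\in\mathcal A_0$ and $q_0\in\mathcal Q_0$ without zero entries. Consider the map
$$\operatorname{span}\{a_0,a_{\ell,k}\}\oplus\operatorname{span}\{q_m\}\to\mathcal I,\qquad(a,q)\mapsto aq_0-a_0q.$$
Its domain has dimension $n+1+M$. For $(a,q)$ in the kernel, let $u$ and $v$ be the coefficient vectors on the $a_{\ell,k}$ and the $q_m$. If $v=0$, then $(a,q)=0$. If $u=0$, then $q\in\mathcal Q_0$, so $v=0$.

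Any two kernel elements satisfy $aq'=a'q$. Lemma 3(a) gives $u\otimes v'=u'\otimes v$, so they are proportional. The kernel thus has dimension at most one, and $\dim\mathcal I\ge n+M$.

The last claim follows from (1). ∎

*Remark 1.* With replicated storage and $S=T=1$, the threshold can be one more than twice the rank of the $L\times K\times M$ matrix multiplication tensor [2]. This is $o(LKM)$ as $L=K=M\to\infty$. Theorem 2 excludes such a gain for linear strategies on the storage of [1].

In the rest of this section we assume $N\ge4P$ and make three reductions.

- **(R1)** Replace $\mathcal A_0$ and $\mathcal Q_0$ by generic subspaces of dimensions $S$ and $T$. Their restrictions to the sets in (C1) do not change.
- **(R2)** Delete the $z$ coordinates where $\mathcal{AQ}$ vanishes. This leaves a $(P-z)$-system on at least $4(P-z)$ coordinates. Lower bounds on $P-z$ also bound $P$, so we may assume that $\mathcal{AQ}$ has full support.
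- **(R3)** By Lemma 3(b), $h(2K-1)\le2h(K)-h(1)<2P$. Delete every coordinate whose unit vector lies in $\mathcal{AQR}_{2K-1}$. More than $2P$ coordinates remain, and the restricted space contains no unit vector.

After (R1), and at each later stage, a nonzero vector of $\mathcal A_0$ or $\mathcal Q_0$ has fewer than $P$ zeros. This follows from Lemma 3(a), applied to the restriction to any $P$ coordinates.

### B. The Exact Recovery Threshold

We use two known results. For a subspace $\mathcal Z$ of an algebra, write $\operatorname{St}(\mathcal Z)=\{f:f\mathcal Z\subseteq\mathcal Z\}$.

**Lemma 4** (Linear Kneser theorems [13], [14, Theorem 3.3]). Let $\mathcal X,\mathcal Y$ be nonzero $\mathbb K$-subspaces of either $\mathbb K^\Omega$ or a finite separable extension of a field $\mathbb K$. Then
$$\dim\mathcal{XY}\ge\dim\mathcal X+\dim\mathcal Y-\dim\operatorname{St}(\mathcal{XY}).$$

**Lemma 5** (Hilbert–Burch [15, Theorem 20.15]). Let $f_1,\dots,f_k$, with $k\ge2$, be independent binary forms of degree $d$ with no common zero. The syzygies $\sum_j w_jf_j=0$ form a free module with $k-1$ homogeneous generators, whose degrees are positive and sum to $d$. The maximal minors of the $k\times(k-1)$ matrix of generators are nonzero scalar multiples of the $f_j$.

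The next lemma follows Castelnuovo's hyperplane section argument [16, Ch. III]. We give a proof that is valid in every characteristic.

**Lemma 6.** Let $\mathcal X,\mathcal Y\subset\overline{\mathbb F}[x]$ have dimensions $k\ge4$ and $t\ge1$. Suppose that the elements of $\mathcal X$ have greatest common divisor $1$ and maximum degree $d$, and that their ratios generate $\overline{\mathbb F}(x)$. Put $\tau=\min\{t,k-1\}$. Then
$$\dim\mathcal{XY}\ge t+\min\{d,\ k-2+\tau\}.$$

*Proof.* Take a basis $f_1,\dots,f_k$ of $\mathcal X$ and indeterminates $c_1,\dots,c_k$. Extend scalars to $\mathbb K=\overline{\mathbb F}(c_1,\dots,c_k)$. The polynomial $f=\sum_j c_jf_j$ is linear in the $c_j$ with coprime coefficients, so it is irreducible by Gauss's lemma. Adjoining a root $\xi$ gives the field $\mathbb E=\overline{\mathbb F}(\xi,c_2,\dots,c_k)$, of degree $d$ over $\mathbb K$, in which $\xi,c_2,\dots,c_k$ are algebraically independent. We have
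$$f_1(\xi)f(x)=\sum_{j\ge2}c_jg_j(x),\qquad g_j(x)=f_1(\xi)f_j(x)-f_j(\xi)f_1(x).$$

We claim that the $g_j$ generate the ideal $(x-\xi)$ of $\overline{\mathbb F}(\xi)[x]$. They clearly lie in it. Modulo the $g_j$, we have $f_j(x)\equiv uf_j(\xi)$ with $u=f_1(x)/f_1(\xi)$, and $u$ is a unit because the $f_j$ are coprime. By hypothesis, $xH(f_1,\dots,f_k)=G(f_1,\dots,f_k)\ne0$ for some forms $G,H$ of equal degree. Reducing this identity gives $x\equiv\xi$, which proves the claim.

By Gauss's lemma again, $f/(x-\xi)$ is irreducible over $\mathbb E$. Its degree is $d-1\ge2$, so $\xi$ is a simple root and $\mathbb E/\mathbb K$ is separable. The minimal polynomial of $\xi$ over an intermediate field must be $x-\xi$ or a scalar multiple of $f$. Hence the only intermediate fields are $\mathbb K$ and $\mathbb E$.

Let $\bar{\mathcal X},\bar{\mathcal Y}$ be the images of $\mathcal X,\mathcal Y$ in $\mathbb E$. Then $\dim\bar{\mathcal X}=k-1$. For large $e$, the map $(y,w)\mapsto y-fw$, with $y\in\mathcal Y$ and $\deg w<e$, has rank $\dim\bar{\mathcal Y}+e$. Specialize $f$ to a nonzero element of $\mathcal X$ vanishing at $\tau$ points on which $\mathcal Y$ has rank $\tau$. The specialized map has rank at least $\tau+e$. Specialization cannot increase rank, so $\dim\bar{\mathcal Y}\ge\tau$.

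The stabilizer of $\bar{\mathcal X}\bar{\mathcal Y}$ is an intermediate field. If it is $\mathbb E$, the product has dimension $d$. Otherwise Lemma 4 gives dimension at least $k-2+\tau$. Finally, the kernel of $\mathcal{XY}\to\mathbb E$ contains $f\mathcal Y$, which has dimension $t$. ∎

**Theorem 3.** Let $M\ge2$ and $K\ge MS$, and suppose that $L=1$ or $T\ge MS$. Every linear PSMM strategy with $N\ge4P$ has $P\ge P_1$. Consequently $P^*=P_1$.

*Proof.* Theorem 2 covers $S=1$, so let $S\ge2$. Suppose that $P<P_1$, and apply (R1)–(R3). With $\delta=(M-1)r+r'-1$, we have
$$P\le LKM+n+K+S+T-2+\delta,\qquad \delta+2\le MS\le K.\tag{6}$$

*Step 1: The system consists of polynomials.* By (5) and (6),
$$h(K)-h(1)\le K+\delta-M<2(K-1).$$
Lemma 3(b) gives $h(K)=h(K-1)+1$.

Put $\mathcal C=\mathcal{AQR}_{K-1}$ and $e=\dim\mathcal C$. The quotient $(\mathcal C+x\mathcal C)/\mathcal C$ is one-dimensional. Thus, given $x^{j-1}c\in\mathcal C$, the requirement $x^jc\in\mathcal C$ is a single linear condition on $c$. Some $c\ne0$ therefore satisfies $c\mathcal R_e\subseteq\mathcal C$. Its weight exceeds $e$, since otherwise $c\mathcal R_e$ would contain a unit vector. Hence $\mathcal C=c\mathcal R_e$, the vector $c$ has no zero entry, and $\mathcal{AQR}_K=c\mathcal R_{e+1}$ with $e+1\le P$.

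For $a\in\mathcal A$ and $q\in\mathcal Q$, write $aq=cF_{a,q}(x)$ with $\deg F_{a,q}<e$. The polynomial $x^{K-1}F_{a,q}$ agrees at more than $2P$ points with one of degree at most $e$, so $\deg F_{a,q}\le P-K$. For the same reason, $F_{a,q}F_{a',q'}=F_{a,q'}F_{a',q}$ holds as a polynomial identity. The bilinear map $F$ thus has rank one over $\overline{\mathbb F}(x)$, and
$$F_{a,q}=\rho\,f(a)\,g(q),$$
where $f,g$ are linear maps onto spaces of polynomials with greatest common divisor $1$. The products $f(a)g(q)$ also have greatest common divisor $1$, so $\rho$ is a polynomial. Full support makes $f$ and $g$ injective.

Identify $\mathcal A$ and $\mathcal Q$ with their images. This carries over the functionals in (C2) and preserves the dimensions of all subspaces of $\mathcal{AQR}_K$. The maximum degrees $d_A,d_Q$ of the two spaces satisfy
$$d_A+d_Q+K\le P,\qquad d_A\ge\dim\mathcal A-1=n+S-1.\tag{7}$$

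*Step 2: We have $d_A\le n+S-1+\delta$.* Suppose first that $L=1$. The functionals in Lemma 3(a) give
$$d_Q+K\ge\dim\mathcal{QR}_K\ge KM+K+T-1.$$
The claim then follows from (6) and (7).

Now let $L\ge2$, so that $T\ge MS$. We first show that the ratios of elements of $\mathcal A$ generate $\overline{\mathbb F}(x)$. Suppose that they generate a subfield $\mathbb L$ not containing $x$. The space $\mathcal Y=\mathcal Q_0\mathcal R_2$ has dimension at least $T+1$. For $0\neq y\in\mathcal Y$, both $\mathcal Y\cap y\mathbb L$ and the image of $\mathcal Y$ in $\overline{\mathbb F}(x)/y\mathbb L$ are nonzero.

Rescale $\mathcal A$ into $\mathbb L$. It acts on each of these two spaces without zero divisors. By Hopf's lemma [16, Ch. III], such a bilinear map on spaces of dimensions $i,j$ over an algebraically closed field spans at least $i+j-1$ dimensions. Adding the two bounds gives
$$\dim\mathcal{IR}_2\ge\dim\mathcal{AY}\ge2(n+S)+T-1.$$
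On the other hand, the $LM(K-1)$ functionals $f\mapsto\Lambda_{\ell,m}(x^jf)$ with $0\le j\le K-2$ are independent and vanish on $\mathcal{IR}_2$. Since $h(2)\le P-K+2$,
$$\dim\mathcal{IR}_2\le h(2)-LM(K-1)\le n+S+T+\delta+LM.$$
Thus $n+S\le\delta+1+LM<MS+LM\le LMS\le n$, a contradiction.

We can now apply Lemma 6 to $\mathcal A$ and $\mathcal Q_0$, with $k=n+S$ and $\tau\ge\delta+2$. It gives
$$T+\min\{d_A,\ n+S+\delta\}\le\dim\mathcal I\le P-LKM-K+1\le n+S+T-1+\delta,$$
which proves the claim.

*Step 3: $\mathcal{AR}_K$ contains all polynomials of its degree.* Regard $\mathcal A$, $\mathcal Q$ and $\mathcal R_K$ as spaces of binary forms of degrees $d_A$, $d_Q$ and $K-1$. By Lemma 5, $\mathcal A$ has $n+S-1$ positive syzygy degrees $\nu_j$ with sum $d_A$. By Step 2, each is at most $\delta+1\le K$. Therefore
$$\dim\mathcal{AR}_K=K(n+S)-\sum_j(K-\nu_j)=K+d_A.$$
So $\mathcal{AR}_K$ is the space of all forms of degree $\sigma=d_A+K-1$.

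By (C2), there are now functionals $\varphi_1,\dots,\varphi_L$ such that every form $f$ of degree $\sigma$ satisfies
$$\Lambda_{\ell,m}(fq_{m'})=\mathbf 1[m=m']\,\varphi_\ell(f),\qquad\Lambda_{\ell,m}(f\mathcal Q_0)=0.\tag{8}$$
Let $J$ be the homogeneous ideal whose forms $w$ satisfy $\varphi_\ell(wu)=0$ for all $\ell$ and all forms $u$ of degree $\sigma-\deg w$. It includes all forms of degree above $\sigma$. By (C2), the $n$ forms $a_{\ell,k}$ are independent modulo $J$.

*Step 4: The queries have large degree.* Extend $q_1,\dots,q_M$ by a basis of $\mathcal Q_0$. Order the columns of the syzygy matrix of this basis by their degrees $\mu_1\ge\dots\ge\mu_{M+T-1}$. Let $\mathbf W$ consist of the $M$ rows belonging to $q_1,\dots,q_M$. Multiplying a syzygy by a form $u$ and applying (8) shows that every entry of $\mathbf W$ lies in $J$.

By Lemma 5, the full matrix has rank $M+T-1$ at every point of the projective line. Hence $\mathbf W$ has rank at least $M-1$ at every point. It has rank $M$ generically, because the minor omitting one row of $\mathcal Q_0$ is nonzero.

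The generic rank shows that some column of index at least $M$ is nonzero. So $J$ contains a nonzero form $p$ of degree $\mu_M$. The pointwise rank shows that the entries in the columns of index at least $M-1$ have no common zero. So $J$ also contains a form $p'$ of degree $\mu_{M-1}$ that is coprime to $p$.

Since $p$ and $p'$ are coprime, the forms of degree $d_A$ modulo $(p,p')$ have dimension at most $\max\{0,\ \mu_{M-1}+\mu_M-1-d_A\}$. This dimension is at least $n$. With (7), we obtain
$$\mu_{M-1}+\mu_M\ge n+d_A+1\ge2n+S,\qquad\mu_{M-1}\ge n+r.$$
It follows that
$$d_Q=\sum_j\mu_j\ge(M-2)(n+r)+2n+S+T-1.$$
Substituting in (7) gives $P\ge P_1$, a contradiction. Theorem 1 supplies the matching strategy. ∎

### C. The Order of the Overhead

The next lemma is a linear form of Petridis's sumset inequality [17]. Lecouvey [18] used this argument in division rings.

**Lemma 7.** For subspaces $\mathcal C\ne0$, $\mathcal X$ and $\mathcal Y$ of $\overline{\mathbb F}^{\,\Omega}$, some nonzero $c\in\mathcal C$ satisfies
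$$\dim(c\mathcal{XY})\le\frac{\dim\mathcal{CX}\cdot\dim\mathcal{CY}}{\dim\mathcal C}.$$

*Proof.* Choose a nonzero subspace $\mathcal C'\subseteq\mathcal C$ minimizing $\kappa=\dim\mathcal C'\mathcal X/\dim\mathcal C'$. Let $\mathcal Y_j$ be spanned by the first $j$ vectors $y_1,\dots,y_j$ of a basis of $\mathcal Y$, and put
$$\mathcal C_j=\{c\in\mathcal C':cy_j\in\mathcal C'\mathcal Y_{j-1}\}.$$
At step $j$, the dimension of $\mathcal C'\mathcal Y_j$ grows by $\dim\mathcal C'-\dim\mathcal C_j$. Since $\mathcal C_j\mathcal Xy_j\subseteq\mathcal C'\mathcal X\mathcal Y_{j-1}$, the dimension of $\mathcal C'\mathcal X\mathcal Y_j$ grows by at most
$$\dim\mathcal C'\mathcal X-\dim\mathcal C_j\mathcal X\le\kappa(\dim\mathcal C'-\dim\mathcal C_j).$$
Hence $\dim\mathcal C'\mathcal{XY}\le\kappa\dim\mathcal C'\mathcal Y$, and any nonzero $c\in\mathcal C'$ works. ∎

**Theorem 4.** Every $P$-system on at least $4P$ coordinates, and hence every linear PSMM strategy with $N\ge4P$, satisfies
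$$P\ge LKM+(LKMST)^{1/3}.$$
If $L=1$, it also satisfies
$$P\ge KM+\sqrt{KMS/5}.$$
Consequently, $P^*=LKM+\Theta(\Psi)$ whenever $L=1$ or $MS\le L^2T$.

*Proof.* Apply (R1) and (R2), and put $\varepsilon=P-LKM$. Lemma 3 gives $\dim\mathcal I\le\varepsilon$.

Lemma 7 for $(\mathcal A_0,\mathcal Q,\mathcal Q_0)$ gives a nonzero $c\in\mathcal A_0$ with $\dim(c\mathcal{QQ}_0)\le\varepsilon^2/S$. Lemma 7 for $(\mathcal Q_0,\mathcal A,c\mathcal Q)$ then gives a nonzero $c'\in\mathcal Q_0$ with
$$\dim(cc'\mathcal{AQ})\le\frac{\varepsilon^3}{ST}.$$
The vector $cc'$ has fewer than $2P$ zeros, so it is nonzero on at least $P$ coordinates. By Lemma 3(a) on these coordinates, the left side is at least $LKM$. This proves the first bound.

Now let $L=1$ and apply (R3). The code $\mathcal Z=(\mathcal{AR}_K)(\mathcal{QR}_K)$ has dimension
$$h(2K-1)\le2h(K)-h(1)\le KM+2\varepsilon.$$
It has full support, so it is a direct sum of $\dim\operatorname{St}(\mathcal Z)$ codes on disjoint sets of coordinates [14, Lemma 2.10]. Each summand contains the restriction of $f\mathcal R_{2K-1}$, where $f\in\mathcal{AQ}$ has no zero entry. No summand contains a unit vector, so each has dimension at least $2K-1\ge K$. Thus
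$$\dim\operatorname{St}(\mathcal Z)\le M+2\varepsilon\le3\varepsilon,$$
where $\varepsilon\ge M$ by Theorem 2. Since $\dim\mathcal{QR}_K\ge KM$, Lemma 4 gives $\dim\mathcal{AR}_K\le5\varepsilon$.

Lemma 7 for $(\mathcal A_0,\mathcal Q,\mathcal R_K)$ now gives a nonzero $c\in\mathcal A_0$ with $\dim(c\mathcal{QR}_K)\le5\varepsilon^2/S$. This $c$ is nonzero on more than $P$ coordinates, so the left side is at least $KM$. This proves the second bound.

Finally, Theorem 2 gives $\varepsilon\ge(LK+M+S+T)/2$. If $MS\le L^2T$, then $(KMS)^2\le LK\cdot LKMST$, and hence
$$\sqrt{KMS}\le\max\{LK,\ (LKMST)^{1/3}\}.$$
In both stated cases $\varepsilon$ is at least a constant multiple of $\Psi$. Theorem 1 gives the upper bound. ∎

*Remark 2.* The restrictions on $L$ in Theorems 3 and 4 cannot simply be removed. Take $L=2$, $T=1$ and $M=S=u$. The third construction in Theorem 1 gives $P^*\le LKM+3K+2u+1$. For large $u$, this is below $P_1$ for every $K$. For $K=u$, its excess over $LKM$ is $O(u)$, whereas $\sqrt{KMS}=u^{3/2}$.

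## V. Recovery Threshold for FPMM

**Theorem 5.** Every linear FPMM strategy with $N>P$ satisfies
$$P\ge LKM+K\max\{L,M\}+\min\{L,M\}+2K+T_{\mathbf A}+T_{\mathbf B}-4.$$
The strategy of [1] attains this bound if $\min\{L,M\}=1$. For all parameters, $P^*=LKM+\Theta(\Psi')$, where
$$\Psi'=K(L+M)+T_{\mathbf A}+T_{\mathbf B}+(LKMT_{\mathbf A}T_{\mathbf B})^{1/3}.$$
The lower bound in this estimate holds whenever $N\ge4P$.

*Proof.* *Converse.* Apply the argument of Lemma 2 to both queries. Under (F), independence ensures that every pair of realizations occurs. Under (L), each of the two bad events has probability below $1/2$. We obtain $\mathcal Q_0\subseteq\mathcal Q$ with parameter $T_{\mathbf B}$, and $\widetilde{\mathcal Q}_0\subseteq\widetilde{\mathcal Q}=\widetilde{\mathcal Q}_0+\operatorname{span}\{\tilde q_\ell\}$ with parameter $T_{\mathbf A}$. Put
$$a_{\ell,k}=\tilde q_\ell x^{k-1},\qquad\mathcal A_0=\widetilde{\mathcal Q}_0\mathcal R_K.$$
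Correctness gives (C2).

We claim that (C1) holds with $S=K+T_{\mathbf A}-1$. Let a functional $\mu$ vanish on $\mathcal A_0$ and depend on a set of at most $S$ coordinates. Enlarge the set to size $K$ if it is smaller, and let $w_1,\dots,w_K$ be the Lagrange basis of $\mathcal R_K$ on $K$ of its points. Each functional $f\mapsto\mu(w_kf)$ depends on at most $T_{\mathbf A}$ coordinates and vanishes on $\widetilde{\mathcal Q}_0$. It therefore vanishes on $\widetilde{\mathcal Q}$. Hence $\mu$ vanishes on $\mathcal A=\widetilde{\mathcal Q}\mathcal R_K$, which proves the claim.

We thus have a $P$-system with $S=K+T_{\mathbf A}-1$ and $T=T_{\mathbf B}$. Relabeling $k$ as $K+1-k$ exchanges the roles of the two libraries. Theorem 2, applied in both orientations, gives the first bound. For $\min\{L,M\}=1$ it equals the threshold $2LKM+2K+T_{\mathbf A}+T_{\mathbf B}-3$ of [1]. Theorem 4 supplies the cube-root term.

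*Achievability.* Use the second construction of Theorem 1 with $T=T_{\mathbf B}$ and
$$w'=\lceil\Psi'/M\rceil,\quad w=w'+K-1,\quad s=\lceil T_{\mathbf A}/w'\rceil,\quad p=\lceil\Psi'/g\rceil,\quad z=\lceil T_{\mathbf B}/p\rceil.$$
Query the first library with data exponents $b_\ell=(\ell-1)K$ and mask exponents $n+[0:w'-1]+g[0:s-1]$. There are at least $T_{\mathbf A}$ mask exponents, so privacy holds for suitable points. After multiplication by the stored polynomials, all undesired terms have exponents in $\mathcal G$. The proof of Lemma 1 and the count (4) therefore apply.

Since $w'\ge K$, we have $w\le2w'$. Also $\sqrt{KMT_{\mathbf A}}\le\Psi'$. The estimates following (4) hold with $\Psi'$ in place of $\Psi$ and all constants doubled. Hence $P\le LKM+46\Psi'$. ∎

## VI. Numerical Evaluations and Comparisons With Related Works

In our constructions, each server stores, receives, multiplies and returns blocks of the same sizes as in [1]. Table I compares the PSMM thresholds.

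**Table I. Recovery thresholds of linear PSMM strategies.**

| $(L,K,M,S,T)$ | Strategy of [1] | This paper | Lower bound on $P^*$ |
|---|---|---|---|
| $(1,8,4,2,2)$ | 56 | 54 | 54 |
| $(1,64,8,8,8)$ | 710 | 686 | 686 |
| $(3,24,6,4,24)$ | 574 | 566 | 566 |
| $(2,20,19,20,1)$ | 1199 | 859 | 857 |
| $(1,100,100,100,100)$ | 20298 | 13088 | 10497 |

The first three rows follow from Theorem 3. The fourth uses the third construction of Theorem 1, and the fifth uses (4) with $(w,s,p,z)=(13,8,1,100)$. The last two lower bounds come from Theorem 2.

For $L=1$ and $K=M=S=T=u$, the threshold (1) is $2u^2+O(u)$, while Theorem 4 gives $P^*=u^2+\Theta(u^{3/2})$. For replicated storage with $K=1$ and $L=M=S=T=u$, the number of block products is the same. There Theorem 4 gives $u^2+\Theta(u^{4/3})$, the order found in [8] for secure multiplication with degree tables. Coded storage thus raises the exponent of the overhead from $4/3$ to $3/2$.

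## VII. Conclusion

Among linear strategies that tolerate a straggler, the thresholds of [1] are optimal for PSMM with $S=1$ or $M=1$, and for FPMM with $\min\{L,M\}=1$. For arbitrarily many servers, we found the exact PSMM threshold under the hypotheses of Theorem 3. We also found the order of the overhead for PSMM when $L=1$ or $MS\le L^2T$, and for FPMM in all cases. The order for the remaining PSMM parameters is open in general, as is the exact FPMM threshold for $L,M\ge2$.
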